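# Ramp Constraints Amplify the Worst-Case Clustering Error in Parallel-Arc Congestion Games by Order $4^{T/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium of a large congestion game can be estimated by merging similar players into populations. Wan, Jacquot, Beaude and Oudjane bounded the error per player due to merging action sets by $O(\sqrt{\delta/\rho})$, where $\delta$ measures their heterogeneity and $\rho$ is a feasibility margin. We determine how far this can be improved in the model of their application: $T$ time periods, interval bounds, separable concave utilities, strongly increasing convex prices, and capacity and ramp constraints. The error due to the action sets is then at most linear in the total displacement of the players' bounds. We find the optimal coefficient exactly, for every set of ramp-limited pairs of periods. It is 1 without ramp constraints. When all consecutive periods are ramp-limited, it lies between $\frac12 4^{T/5}$ and $4^{T/5}$, and equals 768 for $T=24$. For normalized quadratic games with averaged bounds, the worst error per player has order $\min\{4^{T/5}\delta,\sqrt{\delta/\rho}\}$. The square-root bound is therefore optimal in both $\delta$ and $\rho$, already on horizons of logarithmic length.

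## I. Introduction

*a) Motivation:* An operator who prices the charging of thousands of electric vehicles needs to predict their load in each of $T$ periods. This load is modelled as an equilibrium of a congestion game with two kinds of coupling constraints. Capacities limit the load of a period, and ramp constraints limit its variation between two periods.

Wan, Jacquot, Beaude and Oudjane [1], [2] reduce this problem by clustering. Each group of similar players becomes a homogeneous population, and the Wardrop load $\hat X$ of the smaller game is the estimate. Their central inequality compares it with the Wardrop load $X^*$ of the $I$ original players:

$$\|X^*-\hat X\|^2\le \frac{2Im}{\beta}\Big(3B_f\frac{\bar\delta}{\rho}+\bar\lambda\Big).\tag{1}$$

Here $\bar\delta$ and $\bar\lambda$ measure the heterogeneity of action sets and of utilities within groups, and $\rho$ is a feasibility margin. The remaining constants and the hypotheses are recalled in Sec. II.

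Under (1), halving the guaranteed error requires groups four times tighter. One may hope that this square root only reflects the generality of convex action sets, since the application in [1] uses very simple polytopes. We show that the answer depends on the ramp constraints, through one combinatorial quantity.

*b) Related works:* Paccagnan et al. [3] bound the distance between Nash and Wardrop equilibria under coupling constraints. Cont and Hu [4] relate the grouping of players to approximate Nash equilibria. For polymatroid games with affine prices and no coupling constraints, Harks [5, Cor. 5.13] shows that changing the rank functions by $\varepsilon$ moves the Nash loads by $O(IT^2\varepsilon)$.

Without ramp constraints, our Wardrop problem is a separable network flow problem, where perturbations are not amplified (Granot and Veinott [6]). Englert, Franke and Olbrich [7] prove a similar property for single-commodity routing and show that it fails with several commodities.

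That a linear bound holds with *some* constant is expected from the proximity theory of linear and separable convex programs [8]–[10]. We use its standard reduction to circuits. The new points are the exact constant and the lower bounds. Our determinant estimate (Lemma 1) is a relative of the permanent bound of Donald et al. [11] and of the bound of Freitas, Friedland and Porta [12] for integer systems with small coefficients.

*c) Main contributions:* All results concern parallel-arc games under Asm. 1 below.

- We bound the error by $\kappa\Delta$, where $\Delta$ is the total displacement of the players' bounds, plus a term for utilities and atomicity whose coefficient is polynomial in $T$ (Thm. 1). No feasibility margin is needed. The factor $\kappa$ is an explicit function of the graph of ramp constraints.
- We show that $\kappa$ is the optimal coefficient for every graph (Thm. 2). It is 2 for the single ramp constraint used in [1], and of order $4^{T/5}$ when every step is ramp-limited.
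- For normalized quadratic games whose populations take the average bounds of their members, we find the worst error up to an absolute constant (Thm. 3). The term $\bar\delta/\rho$ of (1) is optimal once $T$ is logarithmic in $1/(\bar\delta\rho)$.
- If zero limits are allowed and no margin is assumed, no summary of the players that is valid for all capacities can save more than a constant factor in size, in the worst case (Thm. 4).

Sec. II sets up the model and Sec. III states the results. Sec. IV gives a 24-hour example that can be checked by hand. The longer proofs are in the appendices.

## II. Congestion Games with Ramp Constraints

### A. Model and equilibria

The players are $i\in\mathcal I=\{1,\dots,I\}$ and the periods are $t\in\mathcal T=\{1,\dots,T\}$, with $T\ge2$. For $x\in\mathbb R^T$, write $x_0=\sum_{t\in\mathcal T}x_t$. The norm $\|\cdot\|$ is Euclidean, and $e_t$ is a coordinate vector.

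**Definition 1.** Player $i$ chooses $x_i$ in the polytope

$$\mathcal X_i=\{x\in\mathbb R^T:\ \underline x_{i,t}\le x_t\le\overline x_{i,t}\ \text{ for }0\le t\le T\},$$

whose bounds are finite and nonnegative. The *load* is $X=\sum_ix_i$, and her cost is $\sum_{t\in\mathcal T}x_{i,t}c_t(X_t)-u_i(x_i)$. Given a graph $\mathcal R$ on $\mathcal T$, the *ramp graph*, a profile is *feasible* if its load belongs to

$$A=\{X:\ \underline X_t\le X_t\le\overline X_t\ \ (t\in\mathcal T),\quad \underline R_{st}\le X_t-X_s\le\overline R_{st}\ \ (\{s,t\}\in\mathcal R,\ s<t)\}.$$

The limits defining $A$ may be infinite.

**Assumption 1.**

1. Each price $c_t:\mathbb R\to\mathbb R$ is convex, with subgradients in $[\beta,C]$, where $\beta>0$.
2. Each utility has the form $u_i(x)=\sum_{t=0}^Tu_{i,t}(x_t)$, with $u_{i,t}:\mathbb R\to\mathbb R$ concave.
3. A feasible profile exists.

This covers fixed and elastic demands, block-rate prices, and the quadratic and logarithmic utilities of [1]. Let $m$ be the largest norm of a player's action, and let $c(X)=(c_t(X_t))_t$.

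**Definition 2** ([1]). Consider a feasible profile $x$ such that, for some $g_i\in\partial(-u_i)(x_i)$ and some $d_i\in\mathbb R^T$,

$$\sum_i\langle c(X)+g_i+d_i,\ x_i'-x_i\rangle\ge0\quad\text{for every feasible }x'.\tag{2}$$

It is a *symmetric variational Wardrop equilibrium* (SVWE) if $d_i=0$ for all $i$. It is a *variational Nash equilibrium* (VNE) if $d_{i,t}\in x_{i,t}\,\partial c_t(X_t)$ for all $i,t$.

Both kinds exist [1]. The SVWE are the feasible minimizers of the potential $\sum_t\int_0^{X_t}c_t-\sum_iu_i(x_i)$, so they share one load $X^*$. We call $c(X)+g_i$ the *marginal cost* of player $i$. A feasible profile is an SVWE as soon as there is a vector $\nu$ in the normal cone of $A$ at $X$ such that

$$x_i\ \text{ minimizes }\ \langle c(X)+g_i+\nu,\cdot\rangle\ \text{ on }\mathcal X_i,\quad\text{for every }i.\tag{3}$$

### B. Classification of players

Partition $\mathcal I$ into groups $\mathcal I_n$. In the *auxiliary game*, every member of $\mathcal I_n$ receives the same action set $\mathcal X_n$ and utility $u_n$, while $c$ and $A$ are unchanged. We require this game to satisfy Def. 1 and Asm. 1. Its SVWE load $\hat X$ can be computed with one action per group.

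The indicators of [1] are the Hausdorff distances

$$\bar\delta=\max_{n,\ i\in\mathcal I_n}d_H(\mathcal X_i,\mathcal X_n),\qquad \bar\lambda=\max_{n,\ i\in\mathcal I_n}\ \sup_{x\in\mathcal X_n}d_H\big(\partial(-u_i)(x),\partial(-u_n)(x)\big).$$

We also use the total displacement of the bounds,

$$\Delta=\sum_n\sum_{i\in\mathcal I_n}\sum_{t=0}^T\max\{|\underline x_{i,t}-\underline x_{n,t}|,\ |\overline x_{i,t}-\overline x_{n,t}|\}.$$

If all sets are described by their tightest bounds, then $\Delta\le(T+\sqrt T)I\bar\delta$.

Inequality (1) is proved in [1, Sec. III-B]; see also [2, Thm. 2]. There, $B_f$ is the largest norm of a price vector plus the largest norm of a utility subgradient, over the action sets. The following hypotheses suffice.

**(H)** Each $\mathcal X_n$ lies in the convex hull of its members' sets and has the same affine hull as each of them. On $\mathcal X_n$, the subgradients of $-u_n$ lie in the convex hull of those of the members. Some feasible profile keeps every player at distance at least $\rho$ from the relative boundary of her set, and $\bar\delta<\rho/2$.

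We use (H) only in Thm. 3.

## III. The Error of the Clustered Equilibrium

### A. The amplification factor

**Definition 3.** A *block* is a nonempty set of periods that is connected in $\mathcal R$. The *amplification factor* is

$$\kappa(\mathcal R)=\max\ |B_1|\prod_{j=2}^r(|B_j|-1),$$

where the maximum is over $r\ge1$ and disjoint blocks $B_1,\dots,B_r$ that leave at least one period uncovered.

**Proposition 1** (Values of $\kappa$).

1. If $\mathcal R$ has no edge, then $\kappa=1$. If it is a nonempty matching and $T\ge3$, then $\kappa=2$.
2. If $\mathcal R$ has $k$ edges, then $\kappa\le2\cdot3^{k/3}$.
3. If $\mathcal R$ contains all pairs $\{t,t+1\}$, then
$$\kappa=\max\Big\{k_1\cdots k_r:\ k_j\in\mathbb N,\ \sum_j(k_j+1)\le T\Big\}\in\Big[\tfrac12 4^{T/5},\ 4^{T/5}\Big].$$
It equals $4^{T/5}$ when 5 divides $T$, and $768$ when $T=24$.

*Proof:* Item 1 is immediate. Item 2 follows from $\sum_j(|B_j|-1)\le k$ and from $l\le3^{l/3}$ for integers $l$.

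For item 3, put $k_1=|B_1|$ and $k_j=|B_j|-1$ for $j\ge2$. Intervals realize all admissible sizes. On the positive integers, $k/4^{(k+1)/5}$ is largest at $k=4$, where it equals 1, and second largest at $k=3$. It exceeds $1/2$ for $k\le5$. Writing $T=5a+k+1$ with $1\le k\le5$ gives the lower bound. For $T=24$, a maximizer uses all 24 periods, so some factor differs from 4. Hence $3\cdot4^4$ is optimal. ∎

### B. A linear error bound

The factor $\kappa$ comes from the following estimate.

**Lemma 1.** Let $L$ be an $r\times(r+1)$ matrix of nonnegative integers, $r\ge1$, with row sums $s_1,\dots,s_r$ and no vanishing $r\times r$ minor. Let $d$ be a row vector with at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Then every $s_j\ge2$ and, for some $j_0$,

$$\Big|\det\begin{pmatrix}L\\ d\end{pmatrix}\Big|\le s_{j_0}\prod_{j\ne j_0}(s_j-1).$$

*Proof:* See Appendix A.

Changes of action sets and changes of marginal costs are treated separately.

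**Proposition 2** (Changing the bounds). Let two games satisfy Asm. 1 and differ only in the players' bounds, with total displacement $\Delta$. Their SVWE loads satisfy $\|X-X'\|_\infty\le\kappa(\mathcal R)\Delta$.

*Proof:* See Appendix B.

**Proposition 3** (Changing the marginal costs). Under Asm. 1, if $x$ satisfies (2) with $\|d_i\|_\infty\le\gamma$ for all $i$, then $\|X-X^*\|\le2T^{3/2}\gamma/\beta$.

*Proof:* See Appendix C.

**Theorem 1** (Linear error bound). Let the original and auxiliary games satisfy Asm. 1. The load $X$ of every VNE of the original game satisfies

$$\|X-\hat X\|_\infty\le\kappa(\mathcal R)\,\Delta+\frac{2T^{3/2}}{\beta}(\bar\lambda+Cm).$$

The same bound holds for $X^*$ without the term $Cm$.

*Proof:* Let $X'$ be the SVWE load when each $i\in\mathcal I_n$ has the set $\mathcal X_n$ but keeps her utility $u_i$. Prop. 3 with $\gamma=Cm$ bounds $X-X^*$. Prop. 2 bounds $X^*-X'$. An SVWE of the auxiliary game satisfies (2) in the intermediate game with $\|d_i\|\le\bar\lambda$, so Prop. 3 bounds $X'-\hat X$. ∎

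**Theorem 2** (Optimality of the coefficients).

1. For every ramp graph $\mathcal R$ and all prices satisfying Asm. 1, there are instances with $\bar\lambda=0$, fixed $m$ and arbitrarily large $\Delta$ in which *every feasible load* of the original game satisfies
$$\|X-\hat X\|_\infty\ge\kappa(\mathcal R)\,\Delta.$$
Equality holds for $X^*$. If $\mathcal R$ is the path of consecutive periods, one symmetric ramp limit can be used for all steps, and each player uses an interval of periods.
2. If $\mathcal R$ contains this path and $T\ge11$, there are instances with $\beta=C=1$, $\Delta=0$ and $\|X^*-\hat X\|_\infty\ge\lfloor\sqrt{T/11}\rfloor^3\,\bar\lambda>0$.

*Proof:* See Appendix D.

The two kinds of heterogeneity enter (1) in the same way, but their worst-case effects differ. With ramp limits on all steps, errors on utilities are amplified by order $T^{3/2}$, and errors on action sets by order $4^{T/5}$.

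### C. Optimality of the square root

The instances of Thm. 2(1) can have a very small margin, and their populations are not averages of the members. We now prescribe the margin and require averages, as in the $k$-means procedure of [1].

**Definition 4.** An instance satisfying Asm. 1 is *$(\delta,\rho)$-regular* if:

- $c_t(X_t)=X_t/I$, $m\le21$ and $B_f\le50$;
- population $n$ and its members share a utility $-\frac12\|x-y_n\|^2$;
- the bounds of each population are the averages of its members' bounds;
- $\bar\delta\le\delta/2$, $\Delta\le I\delta$, and (H) holds with margin $\rho$.

**Theorem 3** (Order of the worst error). Let $\mathcal R$ be the path on $T\ge9$ periods, let $0<\delta<\rho\le1/224$, and put

$$\mu=\min\big\{4^{T/5}\delta,\ \sqrt{\delta/\rho}\big\}.$$

Every $(\delta,\rho)$-regular instance satisfies $\|X^*-\hat X\|_\infty\le60\,I\mu$. There are $(\delta,\rho)$-regular instances with arbitrarily many players in which

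$$\|X-\hat X\|_\infty\ge10^{-4}I\mu$$

for the SVWE load and for every VNE load. They have no capacities, their ramp limits are symmetric and positive, and each player uses at most five consecutive periods.

*Proof:* The upper bound combines Thm. 1 with (1). For the lower bound, see Appendix E.

Thus (1) is attained up to an absolute constant as soon as $T\ge\frac54\log_2\frac1{\delta\rho}$. Even at a fixed margin, no bound $I\,\mathrm{poly}(T)\,\delta^{a}$ with $a>1/2$ holds for these games.

### D. Other ways of reducing the game

The clustering of [1] is computed without reference to the coupling constraints. In the absence of a margin, amplification limits every reduction with this property.

**Theorem 4** (No short summary). For infinitely many $I$, there is a family of $2^{\Omega(I\log I)}$ games with $I$ players and $T=O(\log I)$ periods, with the following properties. The games have common prices, common ramp limits (some equal to zero) and no utilities. Each player distributes one unit over a subset of the periods. For any two of the games, there are capacities (some equal to zero), feasible for both, under which their equilibrium loads in period $T$ differ by more than $3I/7$. This holds for VNE and for SVWE.

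*Proof:* See Appendix F.

Suppose that a summary of the players allows one to estimate $X_T$ within $I/5$ for all feasible capacities. It must distinguish all these games, so it needs $\Omega(I\log I)$ bits. Listing the players takes only $IT=O(I\log I)$ bits.

## IV. Application to Electric Vehicle Charging

### A. A single ramp constraint

The experiment of [1] has 24 periods, capacities, and one ramp constraint between the first and last periods. It falls outside (H), because vehicles in one group need different energies. Thm. 1 applies to it with $\kappa=2$. The auxiliary game is feasible because averaged actions satisfy averaged bounds.

### B. A ramp constraint at every hour

Now impose $|X_{t+1}-X_t|\le500$ kW for $1\le t\le23$, and no capacity. Take five populations of 500 vehicles, plugged in during hours 1–4, 5–9, 10–14, 15–19 and 20–24. Their vehicles need 21, 16, 24, 16 and 23 kWh respectively. Each can draw up to 7 kW, except in hour 1, where the limit is 4 kW.

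| Hours | Load $Z$ (kW) | Correction $w$ (kW per hour) |
|---|---|---|
| 1–3 | 2000, 2500, 3000 | −1 |
| 4–8 | 3000, 2500, 2000, 1500, 1000 | +3 |
| 9–13 | 1000, 1500, 2000, 2500, 3000 | −12 |
| 14–18 | 3000, 2500, 2000, 1500, 1000 | +48 |
| 19–23 | 1000, 1500, 2000, 2500, 3000 | −192 |
| 24 | 2500 | +768 |

Take any prices satisfying Asm. 1 and the utility $-\frac12\|x-Z/500-c(Z)\|^2$. When the load $Z$ is shared equally within each population, marginal costs vanish on the hours of connection. Hence $\hat X=Z$.

Suppose that in the true fleet *one* vehicle can draw only 3 kW in hour 1, so that $\Delta=1$ and $X_1\le1999$. The energy needs and ramp limits give successively

$$X_4\ge9000-3X_1\ge3003,\qquad X_9\le13000-4X_4\le988,\qquad X_{14}\ge7000-4X_9\ge3048,$$

$$X_{19}\le13000-4X_{14}\le808,\qquad X_{24}\ge6500-4X_{19}\ge3268.$$

The load $Z+w$ is feasible: use all the power available in hour 1, and share the load of each later hour in proportion to the energies that remain after hour 1. Thm. 1 forces equality throughout, so $X^*=Z+w$. An error of 1 kW on one of 2500 vehicles makes the estimate miss the load of hour 24 by 768 kW.

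Averaging does not prevent this. Keep all power limits nominal, and suppose that one vehicle of the first group needs 3 kWh while 18 others need 22 kWh. The populations are now exact averages. Again $X_1\le1999$ and $Z+w$ is feasible, so every equilibrium has $X_{24}\ge3268$.

## V. Conclusion

Under Asm. 1, the worst-case sensitivity of the Wardrop load to the players' bounds is exactly $\kappa(\mathcal R)$. With capacities and a few ramp constraints, the dependence on action sets in (1) can be made linear with a small coefficient. With ramp limits on all steps, the coefficient has order $4^{T/5}$, and (1) is attained on logarithmic horizons.

These are worst-case statements, and the examples use carefully aligned data. We have not determined how often large amplification occurs in random fleets, nor whether the coefficient of $Cm$ in Thm. 1 is optimal.

## Appendix A. Proof of Lemma 1: the determinant bound

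View the entry $L_{jp}$ as that many edges between row $j$ and column $p$. The absolute value of a minor is at most the number of perfect matchings between its rows and columns.

Every nonempty set $R$ of rows meets at least $|R|+1$ columns. Otherwise, deleting one of the columns it meets would leave a singular matrix. In particular, $s_j\ge2$. It follows that, for any set $U$ of $|R|$ columns,

$$\#\{\text{perfect matchings between }R\text{ and }U\}\le\prod_{j\in R}(s_j-1).\tag{4}$$

Indeed, some row $j\in R$ has an edge leaving $U$, so it has at most $s_j-1$ edges into $U$. Match that row first and use induction on $|R|$.

If $d$ has at most one nonzero entry, (4) proves the lemma. Otherwise $d=e_a-e_b$, and the determinant is $\pm\det L'$, where $L'$ is obtained from $L$ by replacing columns $a$ and $b$ with their sum.

Let $R$ be an inclusion-minimal nonempty set of rows that meets at most $|R|$ columns of $L'$. It exists because $L'$ is square. Since $R$ meets at least $|R|+1$ columns of $L$, the set $U$ of columns it meets in $L'$ has size $|R|$ and contains the merged column.

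Every perfect matching of $L'$ matches $R$ with $U$. The other rows are matched with original columns, so (4) applies to them. Fix any $j_0\in R$ and match it in one of at most $s_{j_0}$ ways. By minimality, every nonempty subset of $R\setminus\{j_0\}$ meets more columns of $L'$ than it has rows. The induction that proved (4) therefore applies to $R\setminus\{j_0\}$ in $L'$. Multiplying the three counts gives the claim. ∎

## Appendix B. Proof of Prop. 2: changing the bounds

Represent a profile as a flow. The network has a source $o$, one node per player and one per period. The arc $o\to i$ carries $x_{i,0}$, the arc $i\to t$ carries $x_{i,t}$, and period $t$ absorbs $X_t$.

Let $V$ be the linear space of vectors consisting of all arc flows, all loads $X_t$ and all differences $X_t-X_s$ along $\mathcal R$, as $x$ ranges over $\mathbb R^{IT}$. A *circuit* is a nonzero vector of $V$ with inclusion-minimal support.

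**Lemma 2.** If $g$ is a circuit and $k$ is an arc with $g_k\ne0$, then every load coordinate $G_t$ of $g$ satisfies $|G_t|\le\kappa(\mathcal R)|g_k|$.

*Proof:* Scale $g$ so that $g_k=1$, and fix $t^*$ with $G_{t^*}\ne0$. We introduce two families of sets.

- On $\{t:G_t\ne0\}$, keep the edges $\{s,t\}\in\mathcal R$ with $G_s=G_t$. The components $b$ are disjoint blocks, and $G$ has a constant value $\xi_b$ on each. Let $b^*$ contain $t^*$.
- In the network, keep all nodes and the arcs of the support of $g$ other than $k$. Call *pools* the connected components that do not contain $o$.

Let $M_{bp}=|b\cap p|$ for each block $b$ and pool $p$. Only the arc $k$ carries flow into or out of a pool. Hence $M^\top\xi=d$, where $d$ has at most one entry $1$, at most one entry $-1$, and zeros elsewhere.

The rows of $M$ are independent. To see this, suppose that $M^\top\xi'=0$ with $\xi'\ne0$. The load equal to $\xi'_b$ on each block $b$, and to zero elsewhere, sums to zero on every pool. It is therefore produced by a flow on the retained arcs. This gives a nonzero vector of $V$ supported in $\operatorname{supp}(g)\setminus\{k\}$, contradicting minimality.

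Thus $M\tau=e_{b^*}$ has a solution. Choose one with minimal support $P$. The columns of $M$ indexed by $P$ are then independent, and $\xi_{b^*}=\langle\tau,d\rangle$.

Restrict $M$ to these columns and delete row $b^*$. The resulting matrix has rank $r=|P|-1$, and $\tau_P$ spans its kernel. Let $L$ consist of $r$ independent rows of it, and let $\eta$ be the vector of its signed maximal minors, with $\eta=1$ if $r=0$. Then $\eta$ is a nonzero multiple of $\tau_P$, so none of its entries vanishes. The equation of row $b^*$ gives

$$\tau_P=\eta\Big/\sum_{p\in P}M_{b^*p}\eta_p.$$

The denominator is a nonzero integer. Hence $|\xi_{b^*}|\le|\langle\eta,d_P\rangle|$.

If $r=0$, this is at most $1\le\kappa$. Otherwise it is the absolute value of the determinant in Lemma 1. The rows of $L$ correspond to disjoint blocks that avoid $t^*$, and each row sum is at most the size of its block. Lemma 1 gives $|\xi_{b^*}|\le\kappa$. ∎

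We now apply the usual proximity argument [8]–[10]. Both games minimize the same separable convex function $F$ on $V$, over boxes $[l,h]$ and $[l',h']$ that differ only in arc coordinates. For an arc $k$, let $\varepsilon_k=\max\{|l_k-l_k'|,|h_k-h_k'|\}$, so that $\sum_k\varepsilon_k=\Delta$.

Choose minimizers $z,z'$ with $\|z-z'\|_1$ minimal. By [13], $z-z'$ is a sum of circuits $g$ that conform to it: every nonzero $g_k$ has the sign of $z_k-z_k'$. For such a circuit and small $s>0$, separable convexity gives

$$F(z-sg)+F(z'+sg)\le F(z)+F(z').$$

If both new points were in their boxes, they would be a closer pair of minimizers. So one of the two moves is blocked in some coordinate $k=k(g)$ with $g_k\ne0$.

Suppose that $g_k>0$, the other case being symmetric. Then either $z_k=l_k$ and $0<z_k-z_k'\le l_k-l_k'$, or $z_k'=h_k'$ and $0<z_k-z_k'\le h_k-h_k'$. In both cases $k$ is an arc and $|z_k-z_k'|\le\varepsilon_k$. By conformity, $\sum_{g:\,k(g)=k}|g_k|\le\varepsilon_k$. Lemma 2 now yields

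$$|X_t-X_t'|\le\kappa\sum_g|g_{k(g)}|\le\kappa\Delta.\qquad∎$$

## Appendix C. Proof of Prop. 3: changing the marginal costs

Let $x^*$ be an SVWE, with subgradients $g_i^*$. In the network of Appendix B, decompose $x-x^*$ conformally into cycles and simple paths from nodes with surplus to nodes with deficit. Let $p$ be the sum of the paths.

Every path has a period at one end at least, so their total weight is at most $\|X-X^*\|_1$. Each has at most $2T$ arcs incident to periods. Therefore

$$\sum_i\sum_{t\in\mathcal T}|p_{i,t}|\le2T^{3/2}\|X-X^*\|.$$

The profiles $x-p$ and $x^*+p$ lie between $x$ and $x^*$ on every arc, and their loads are $X^*$ and $X$. They are thus feasible. Using them in the two inequalities (2) and adding,

$$\langle c(X)-c(X^*),X-X^*\rangle+\sum_i\langle g_i-g_i^*,p_i\rangle\le-\sum_i\langle d_i,p_i\rangle.$$

The sum on the left is nonnegative, because the utilities are separable and concave in the arc flows and $p$ conforms to $x-x^*$. Hence $\beta\|X-X^*\|^2\le2T^{3/2}\gamma\|X-X^*\|$. ∎

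## Appendix D. Proof of Thm. 2: optimality of the coefficients

(1) Let $B_1,\dots,B_r$ attain $\kappa$, and let $B_{r+1}$ consist of one uncovered period. In each $B_j$, choose a spanning tree with root $t_j$. Put $B_1'=B_1$ and $B_j'=B_j\setminus\{t_j\}$ for $2\le j\le r$. With $k_j=|B_j'|$, we have $\kappa=k_1\cdots k_r$. The *windows* $W_j=B_j'\cup\{t_{j+1}\}$, $1\le j\le r$, partition the union of the blocks.

For $t\in B_j$, define

$$z_t=z_{t_j}+(-1)^{j-1}\operatorname{depth}(t),\qquad v_t=(-1)^{j-1}k_1\cdots k_{j-1},$$

with $z_{t_j}=T$. Set $z=v=0$ elsewhere. On the blocks, $1\le z_t\le2T-1$. The vector $v$ sums to zero on each window.

Population $j$ has $q\ge2$ members. Its bounds are $[0,2T]$ on $W_j$ and zero elsewhere, and its total is fixed at $\sum_{t\in W_j}z_t$. The one exception is that the upper bound of population 1 in period $t_1$ is $z_{t_1}$. The only coupling constraints are $|X_t-X_s|\le q$ on the tree edges. Everyone has the utility $-\frac12\|x-z-c(qz)\|^2$. When each population plays $z$ on its window, marginal costs vanish there. Hence $\hat X=qz$.

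In the original game, $q-1$ members of group 1 have the upper bound $z_{t_1}-\varepsilon$ in period $t_1$, where $\varepsilon=1/(2\kappa)$. Thus $\Delta=(q-1)\varepsilon$. This game is feasible: let these players, and $q-1$ members of each other group, play $z-\varepsilon v$ on their windows, while the others play $z$.

Let $X$ be any feasible load. Put $\xi=X-qz$ and $\eta_j=(-1)^j\xi_{t_j}$. The bounds in period $t_1$ give $\eta_1\ge\Delta$. The ramp limits give $(-1)^j\xi_t\ge\eta_j$ for $t\in B_j$. Since $\xi$ sums to zero on $W_j$,

$$\eta_{j+1}=\sum_{t\in B_j'}(-1)^j\xi_t\ge k_j\eta_j.$$

Therefore $|\xi_{t_{r+1}}|\ge\kappa\Delta$. Thm. 1 gives equality for $X^*$.

If $\mathcal R$ is the path, take $B_1,\dots,B_{r+1}$ to be successive intervals covering $\mathcal T$, each rooted at its first period. The windows are then intervals. For $j\ge2$, choose $z_{t_j}=z_{t_j-1}$ instead of $T$, which keeps $1\le z_t\le2T-1$. In the feasible profile above, the steps between blocks are at most $2\kappa\Delta<q$. So the limit $q$ can be imposed on every step.

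(2) Let $k=\lfloor\sqrt{T/11}\rfloor$. Define $w$ and $P$ on four successive intervals as follows, leaving any other periods unused.

| Length | $1$ | $k$ | $k^2$ | $8k^2$ |
|---|---|---|---|---|
| $P$ | $k^3$ | $k^3$ | $-2k^2-k$ | $-2k^2-k+sh$ in its $h$-th period |
| $w$ | $k^3$ | $-k^2$ | $-k^2$ | equal to $P$ |

The sum of $w$ over the last interval is negative for $s=0$ and at least $8k^4$ for $s=1$. Choose $s\in(0,1)$ to make it $k^4$.

Assign a group of $q$ players to each pair $\{t,t+1\}$ in these intervals, except the pair joining the second and third. Each player distributes one unit over her pair. Let $Z$ be the load when all split evenly. Take $c_t(X_t)=X_t$, and fix the differences $X_{t+1}-X_t$ at $Z_{t+1}-Z_t$ throughout the union $B$ of the second and third intervals.

The populations have the utility $\langle Z,x\rangle$, so $\hat X=Z$. The original players on $\{t,t+1\}$ have the utility $\langle Z,x\rangle+(P_{t+1}-P_t)x_{t+1}$, so $\bar\lambda=s$.

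The vector $w$ is constant on $B$ and sums to zero on each side of the omitted pair. Hence $Z+w$ is feasible for large $q$. The vector $\nu=P-w$ is supported on $B$ and sums to zero, so it is normal to $A$. With this $\nu$, every player is indifferent between her two periods in (3). Thus $X^*=Z+w$, and $\|w\|_\infty\ge k^3\ge k^3\bar\lambda$. ∎

## Appendix E. Proof of Thm. 3: optimality of the square root

*Parameters.* Let $J_0\ge0$ be the largest integer with $224\rho\,4^{J_0}\le1$. Let $\ell$ be the largest integer such that

$$5\ell+4\le T,\qquad \delta16^\ell\le4^{J_0},\qquad \delta4^\ell\le\tfrac14.$$

The value $\ell=1$ qualifies. Put $J=\min\{J_0,\ell-1\}$.

One of the three conditions fails at $\ell+1$. Accordingly, $\delta4^\ell$ is at least $4^{T/5}\delta/10$, or $\sqrt{\delta/\rho}/120$, or $1/16$. We thus have

$$\delta16^\ell\le4^J,\qquad \delta4^\ell\ge\mu/120.\tag{5}$$

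For $0\le j\le\ell$, group $j$ has $I\pi_j$ players. The fractions $\pi_j$ sum to 1 and are proportional to $2^{-j}+2^{-|j-J|}+2^{j-\ell}$. Each $\pi_j$ is at least one seventh of this expression, and consecutive ratios lie in $[\frac12,2]$. Choose $I$ so that all $I\pi_j/3$ are integers.

*Windows and blocks.* Put $t_j=5j+4$. The windows are $W_0=\{1,2,3,4\}$ and $W_j=\{t_j-4,\dots,t_j\}$ for $j\ge1$. The blocks are $B_0=\{3,\dots,8\}$, then $B_j=\{t_j,\dots,t_j+4\}$ for $0<j<\ell$, and $B_\ell=\{t_\ell\}$. Later periods are unused.

Let $v=(-4)^j$ on $B_j$ and $v_1=v_2=-1$. Then $v$ sums to zero on each window. Define

$$a_j=(-1)^j4^{J-j}\ \ (j\le J),\qquad a_j=(-1)^J\ \ (J<j<\ell),\qquad a_\ell=0.$$

We have $|a_j|\ge4^{J-j}$ for $j<\ell$, and $|4a_j+a_{j-1}|\le5$ for $1\le j\le\ell$. Set

$$Z_1=Z_2=\pi_0,\qquad Z_t=\pi_j\big(3+\tfrac14\operatorname{sgn}(a_j)(t-t_j)\big)\quad(t\in B_j),$$

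and $z_t=Z_t/\pi_j$ for $t\in W_j$. Then $1\le z_t\le8$, and $z=(1,1,\frac{11}4,3)$ on $W_0$.

The only coupling constraints are $|X_{t+1}-X_t|\le I\pi_j/4$ on the steps inside $B_j$. At any load $I(Z-\theta v)$, they all bind in the direction $\operatorname{sgn}(a_j)$.

For a sequence $b=(b_0,\dots,b_{\ell-1})$, let $\nu(b)$ equal $b_0(-2,-2,1,1,1,1)$ on $B_0$, equal $b_j(-4,1,1,1,1)$ on $B_j$ for $0<j<\ell$, and vanish elsewhere. Its coefficients on the vectors $e_{t+1}-e_t$ are $b_0(2,4,3,2,1)$ and $b_j(4,3,2,1)$. So $\nu(b)$ is normal to $A$ at these loads whenever each $b_j$ has the sign of $a_j$.

*Players.* Members of group $j$ use only $W_j$, and their total is fixed at $\sum_{t\in W_j}z_t$. For $j\ge1$, their bounds are $[0,9]$. Group 0 has three equally numerous types $\sigma\in\{-1,0,1\}$, with bounds

$$|x_t-(z_t-v_t)-\sigma\varepsilon|\le1\quad(t\in W_0),\qquad \varepsilon=\delta/4.$$

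The average bounds are those of type 0, and $\Delta\le I\delta$. A contraction of ratio $1-\varepsilon$ about $z-v$ maps the set of type 0 into that of type $\sigma$. A contraction of ratio $1/(1+\varepsilon)$ does the converse. Both move points by at most $2\varepsilon$, so $\bar\delta\le\delta/2$.

The utility of group $j$ is $-\frac12\|x-y_j\|^2$, where $y_j$ vanishes outside $W_j$ and agrees on $W_j$ with

$$z+Z-\sum_{h=1}^\ell(4a_h+a_{h-1})e_{t_h}.$$

Its entries lie in $[-2,12]$. Hence $m\le9\sqrt5<21$ and $B_f\le21+12\sqrt5<50$.

*The margin.* Let groups $j\le J+1$ play $z-2\rho\pi_0v/\pi_j$ on their windows, and let the others play $z$. In group 0, every bound on $W_0$ has slack at least $2\rho-\varepsilon\ge\rho$. For $1\le j\le J+1$, each coordinate is displaced by at most

$$2\rho\pi_04^j/\pi_j\le14\rho\,4^j2^{|j-J|}\le112\rho\,4^J\le\tfrac12.\tag{6}$$

So the bounds on the other windows have slack at least $\frac12$.

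The only constrained step that differs from that of $IZ$ is the one leaving $t_{J+1}$, when $J+1<\ell$. It becomes $I(-1)^J(\pi_{J+1}/4-2\rho\pi_04^{J+1})$, which is within its limit by (6). The profile is therefore feasible with margin $\rho$. Each population's set is that of one of its members, and affine hulls agree within groups. Thus (H) holds and the instance is regular.

*The auxiliary equilibrium.* Let every group play $z$. On $W_j$, $j\ge1$, the marginal cost plus $\nu(a)$ is the constant $a_{j-1}$. On $W_0$ it is $-2a_0(0,0,1,1)$, and $z$ maximizes $x_3+x_4$ for type 0. By (3), $\hat X=IZ$.

*The original equilibrium.* For type $\sigma$, the upper bounds in periods 3 and 4 give $x_3+x_4\le z_3+z_4+2\sigma\varepsilon$. The lower bounds in periods 1 and 2, with the fixed total, give $x_3+x_4\le z_3+z_4-2\sigma\varepsilon$. So the admissible action $z-|\sigma|\varepsilon v$ maximizes $x_3+x_4$.

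Let each type play this action. Let group $j\ge1$ play $z-\theta v/\pi_j$, where

$$\theta=\tfrac23\pi_0\varepsilon\in[\delta/42,\ \delta/6].$$

These actions respect the bounds, since $\theta4^j/\pi_j\le7\theta4^\ell<1$. The load is $I(Z-\theta v)$. Define

$$a_j'=5\theta(-4)^{-j}\sum_{h=j+1}^\ell16^{h-1}(1+1/\pi_h),\qquad 0\le j\le\ell.$$

Since $1+1/\pi_h\le8\cdot2^{\ell-h}$, inequality (5) gives, for $j<\ell$,

$$|a_j'|\le\tfrac{20}7\theta\,16^\ell4^{-j}\le\tfrac124^{J-j}\le\tfrac12|a_j|.$$

So $\nu(a+a')$ is normal to $A$ at this load.

On $W_j$, $j\ge1$, the marginal cost has changed by $-\theta(1+1/\pi_j)v$. The identity

$$a_{j-1}'+4a_j'=5\theta(-4)^{j-1}(1+1/\pi_j)$$

says exactly that this change plus $\nu(a')$ is constant on $W_j$. On $W_0$, the marginal cost plus $\nu(a+a')$ is

$$-(\theta+|\sigma|\varepsilon)v-2(a_0+a_0')(0,0,1,1),$$

which is a constant minus a positive multiple of $(0,0,1,1)$. Condition (3) holds for every player, and $X^*=I(Z-\theta v)$.

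By (5), $\|X^*-\hat X\|_\infty=I\theta4^\ell\ge I\mu/5040$. By Prop. 3 with $C=\beta$, every VNE load is within $42T^{3/2}$ of $X^*$. Taking $I$ large completes the proof. ∎

## Appendix F. Proof of Thm. 4: no short summary

Let $\ell\ge2$ be even, $K=4^\ell$, $t_j=8\ell+1+5j$ and $T=t_\ell$. Split the first $8\ell$ periods into pairs. Let $\mathcal S$ be the family of the $K^2$ sets that contain exactly one period of each pair.

Each subfamily $\mathcal F\subset\mathcal S$ of size $K$ defines a game. For every $S\in\mathcal F$, one player uses $S\cup\{t_0\}$. For $1\le j\le\ell$, a further $4^j$ players use $\{t_j-4,\dots,t_j\}$. Thus $I<7K/3$, and there are $\binom{K^2}K\ge K^K$ games.

The price is $X_t/I$, with a surcharge of 2 in period $T$. The four steps following each $t_j$, $j<\ell$, have ramp limit zero. Every feasible load then satisfies $X_{t_j}=4^j-4X_{t_{j-1}}$. With $\theta=X_{t_0}$, this gives $X_{t_j}=4^j\theta$ for even $j$ and $X_{t_j}=4^j(1-\theta)$ for odd $j$. In particular, $0\le\theta\le1$ and $X_T=K\theta$.

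For $S\in\mathcal S$, impose capacity zero on the periods of $S$.

If $S\in\mathcal F$, the corresponding player must use $t_0$, so $\theta=1$ and $X_T=K$. The game is feasible, since every other member of $\mathcal F$ contains a period outside $S$.

If $S\notin\mathcal F$, the value $\theta=0$ is feasible. From any feasible profile, it can be reached by moving a total energy of $\theta(1+4+\dots+4^\ell)\le\frac43\theta K$. This energy enters periods other than $T$, where the coefficients in (2) are at most $1+1/I$, for VNE and SVWE alike. An amount $\theta K$ leaves period $T$, where they are at least 2, and all coefficients are nonnegative. Since $\frac43(1+1/I)<2$, inequality (2) forces $\theta=0$, so $X_T=0$.

For two distinct families, choose $S$ in exactly one of them. The equilibrium loads in period $T$ differ by $K>3I/7$. ∎
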